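\documentclass[12pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}
\usepackage{hyperref}

\newcommand{\EMD}{{\mathbb{EMD}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\bbZ}{{\mathbb{Z}}}
\newcommand{\mcP}{{\mathcal{P}}}
\newcommand{\mcC}{{\mathcal{C}}}
\newcommand{\mcG}{{\mathcal{G}}}
\newcommand{\mcJ}{{\mathcal{J}}}
\newcommand{\mcM}{{\mathcal{M}}}
\newcommand{\mcN}{{\mathcal{N}}}
\newcommand{\mcS}{{\mathcal{S}}}
\newcommand{\hgt}{\operatorname{ht}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title[Hardness of the expected Earth Mover's Distance]{Hardness of computing the expected \\ two-dimensional Earth Mover's Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bourn and Willenbring found a short recursion for the expected Earth Mover's Distance (EMD) between two uniformly random distributions on $\{1,\dots,n\}$. We ask how far an efficient exact computation can be extended to other metric spaces. For $n$ points of the taxicab plane the problem is \#P-hard, even with integer coordinates of size $O(n^2)$. With coordinates in binary it is hard as soon as two points leave the line. In the Euclidean plane, again in binary, one point is enough. For the path metrics of a minor-closed class of graphs we obtain two dichotomies. With edge lengths in binary, the problem is \#P-hard if the class contains all cycles, and polynomial otherwise. With lengths in unary, it is \#P-hard if the class contains all planar graphs, and polynomial otherwise.
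\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $d$ be a metric on $[n]=\{1,\dots,n\}$, and let $\mcP_n\subset\bbR^n$ be the simplex of probability measures on $[n]$. For non-negative vectors $\mu,\nu$ with the same sum, write $\mcJ_{\mu\nu}$ for the set of non-negative matrices with row sums $\mu$ and column sums $\nu$. The \emph{Earth Mover's Distance} is
\[
 \EMD_d(\mu,\nu)=\min_{J\in\mcJ_{\mu\nu}}\sum_{i,j=1}^n d(i,j)J_{ij}.
\]
We let $\mcM(d)$ denote its expected value when $\mu$ and $\nu$ are independent and uniform on $\mcP_n$. This number is rational when $d$ takes integer values (Proposition \ref{prop:poly}).

For $d(i,j)=|i-j|$, Bourn and Willenbring \cite{BW} compute $\mcM(d)$ by a recursion with $O(n^2)$ steps. They note that metrics which do not come from the line are harder to analyze, and they leave general cost matrices aside. The one-dimensional theory has since gone further. See \cite{FV} for a closed form, \cite{BE,DFNW} for the discrete mean, \cite{E} for more than two distributions, and \cite{EK} for Monge cost matrices. A natural next case is the plane, where the EMD is used to compare images.

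Our main result is that the plane admits no polynomial-time recursion or formula, unless every problem in \#P can be solved in polynomial time (which would imply $\mathrm P=\mathrm{NP}$). Hardness always refers to polynomial-time Turing reductions, and the \emph{taxicab metric} is $|x-x'|+|y-y'|$. The next two theorems are proved in Section \ref{sec:proofs}.

\begin{thm}\label{thm:main}
Consider the problem of computing $\mcM$ for a given set $X$ of $n$ points in $\bbZ^2$.
\begin{enumerate}
\item[(a)] For the taxicab metric the problem is \#P-hard, even if $X\subseteq\{0,\dots,32n^2\}^2$.
\item[(b)] Let coordinates be written in binary. For the taxicab metric the problem is \#P-hard, even if all but two points lie on the horizontal axis. For the Euclidean metric it is \#P-hard to compute $\mcM$ within additive error $1$, even if all but one point lie on that axis.
\item[(c)] For the taxicab metric the problem is solvable in polynomial time if all but one point lie on the horizontal axis. The same holds if coordinates are written in unary and $X$ lies on a fixed number of horizontal lines.
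\end{enumerate}
\end{thm}

The metric of \cite{BW} can also be viewed as the shortest-path metric of a path. For graphs we can say exactly where efficient computation stops. A class of graphs is \emph{minor-closed} if it is closed under taking subgraphs and contracting edges.

\begin{thm}\label{thm:dich}
Fix a minor-closed class $\mcG$. Given a connected graph in $\mcG$ with positive integer edge lengths, consider the problem of computing $\mcM$ for its shortest-path metric.
\begin{enumerate}
\item[(a)] With lengths in binary, the problem is \#P-hard if $\mcG$ contains every cycle. Otherwise it is solvable in polynomial time.
\item[(b)] With lengths in unary, the problem is \#P-hard if $\mcG$ contains every planar graph. Otherwise it is solvable in polynomial time.
\end{enumerate}
\end{thm}

Expected optimal values are known to be hard to compute in other settings; see \cite{DS,HKW,KCS}, and see \cite{TSKN} for a related transport problem. We compare these results with ours in Section \ref{sec:relation}. The difficulty here is that a reduction controls nothing but the metric. The law of $(\mu,\nu)$ is prescribed, every point carries random mass, and there are no capacities. We get around this by taking a second difference of $\mcM$ at three nearby metrics. These are chosen so that everything cancels except the contribution of flows around one Hamiltonian cycle.

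\section{Non-technical preliminaries}\label{sec:nontech}

The examples of this section show where the hardness comes from. They are not used in the proofs.

Place the grades A, B, C, D, F on a line, with gaps $g_1,\dots,g_4$ between neighbors. The amount of earth that crosses a gap is dictated by the two distributions. Hence the mean is linear in the gaps:
\[
 \mcM=\tfrac{8}{45}(g_1+g_4)+\tfrac{8}{35}(g_2+g_3).
\]
Unit gaps give $256/315\approx0.813$, as in \cite{BW}. The EMD on any tree is linear in the edge lengths for the same reason (see \cite{EM}).

Now take four outcomes arranged in a circle, such as the seasons, and assume that no gap exceeds the sum of the others. Earth can travel either way around, and the better way depends on the gaps. The mean is given by
\begin{align*}
 140\,\mcM={}&19(g_1+g_2+g_3+g_4)-4\,|g_1+g_2-g_3-g_4|\\
 &-4\,|g_1-g_2-g_3+g_4|-|g_1-g_2+g_3-g_4|.
\end{align*}
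At $g_4=g_1+g_2+g_3$ the right side becomes $30g_1+36g_2+30g_3$, its value for four points on a line.

The formula bends wherever the gaps can be split into two groups of equal length. A second difference measures the bend, so on a larger circle it counts the solutions of a subset sum problem. The coefficients $4$, $4$ and $1$ show that solutions are counted with different weights, and we will have to make these weights equal.

Subset sums are hard to count only when the numbers are exponentially large. To obtain small coordinates we will fold the circle into the plane, so that distant parts of it come close together. Each near contact rules out some of the splittings. The ones that remain will encode the Eulerian orientations of a planar graph.

\section{Technical preliminaries}\label{sec:tech}

\subsection{Flows and potentials}

Let $G=(V,E)$ be a connected simple graph with positive lengths $\ell=(\ell_e)$, and orient its edges arbitrarily. A \emph{flow} is a vector $f\in\bbR^E$. Its \emph{divergence} at a vertex is the inflow minus the outflow. A \emph{potential} is a function $\phi$ on $V$ with $|\phi(u)-\phi(v)|\le\ell_{uv}$ for every edge $uv$. The edge is \emph{tight} if equality holds.

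For $\xi\in\bbR^V$ and $S\subseteq V$ write $\xi(S)=\sum_{v\in S}\xi_v$. If $\xi(V)=0$, set
\[
 \|\xi\|=\min\Big\{\sum_e\ell_e|f_e| : f\text{ has divergence }\xi\Big\}
        =\max\{\langle\xi,\phi\rangle:\phi\text{ is a potential}\}.
\]
For the shortest-path metric $d$ we have $\EMD_d(\mu,\nu)=\|\mu-\nu\|$. The minimum is attained by a flow supported on a spanning tree. A flow with divergence $\xi$ and a potential are both optimal if and only if the flow uses only tight edges and runs along them in the direction of increasing potential. We then say that the flow \emph{runs uphill}. For these standard facts see \cite{AMO}.

Call $S\subseteq V$ \emph{closed} for $\phi$ if, for every edge $uv$,
\[
 v\in S\text{ and }\phi(u)=\phi(v)+\ell_{uv}\quad\Longrightarrow\quad u\in S.
\]
A \emph{signed path length} is a sum $\sum\pm\ell_e$ over the edges of a path, possibly empty. We use closed sets to single out one optimal potential. This is a version of the local optimality test of discrete convex analysis (see \cite{M}).

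\begin{prop}\label{prop:canon}
Fix $o\in V$ and $\xi\in\bbZ^V$ with $\xi(V)=0$. Put $\hat\xi_v=|V|\xi_v-1$ for $v\ne o$, and $\hat\xi_o=|V|\xi_o+|V|-1$. There is exactly one potential $\phi$ such that $\phi(o)=0$ and $\hat\xi(S)\ge0$ for all $S$ closed for $\phi$. It is optimal, and its values are signed path lengths.
\end{prop}

\begin{proof}
Since $\xi$ is integral, the condition says that $\xi(S)\ge0$ for all closed $S$, with strict inequality if $S$ is non-empty and $o\notin S$.

The optimal potentials vanishing at $o$ form a face of the polytope of all potentials vanishing at $o$. Choose a vertex $\phi$ of this face which minimizes $\sum_v\phi(v)$. Its tight edges connect $V$, since otherwise a component not containing $o$ could be shifted in both directions. So its values are signed path lengths. If $S$ is closed, then $\phi-\varepsilon1_S$ is a potential for small $\varepsilon>0$, and hence $\xi(S)\ge0$. The choice of $\phi$ makes this strict when $S\ne\emptyset$ and $o\notin S$.

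Conversely, let $\phi$ satisfy the condition. Let $\psi$ be any potential with $\psi(o)=0$, and put $g=\phi-\psi$. Each set $\{g>t\}$ is closed for $\phi$, so
\[
 \langle\xi,g\rangle=\int_{-\infty}^{\infty}\xi(\{g>t\})\,dt\ge0.
\]
The integrand is positive for $0\le t<\max g$. Thus $\phi$ is optimal, and $\phi\le\psi$ whenever $\psi$ is also optimal. This determines $\phi$.
\end{proof}

All of our algorithms come from the following theorem, which is proved in Section \ref{sec:proofs}. In its statement distinct elements of $[n]$ may be at distance zero. The definition of $\mcM$ is unchanged.

\begin{thm}\label{thm:alg}
Fix $w$. Suppose we are given a connected graph $(V,E)$ of treewidth at most $w$ with positive integer lengths, a map $\iota:[n]\to V$, and a list $D$ of integers containing every signed path length. Let $d(i,j)$ be the distance from $\iota(i)$ to $\iota(j)$. Then $\mcM(d)$ can be computed in time polynomial in the size of this input.
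\end{thm}

\subsection{Two counting problems}\label{subsec:counting}

The first problem is to count, for positive integers $a_1,\dots,a_m,b$ written in binary, the sets $I\subseteq[m]$ with $\sum_{i\in I}a_i=b$. It is \#P-hard; see \cite{FH}.

For the second, let $\Gamma$ be a connected bipartite graph. A \emph{height function} is an integer function on its vertices which changes by exactly $1$ along each edge. Let $\hgt(\Gamma)$ be the number of height functions up to an additive constant.

Computing $\hgt(\Gamma)$ is \#P-hard for planar $\Gamma$. Indeed, Guo and Williams \cite[Theorem 3.7]{GW} prove that counting the Eulerian orientations of a planar $4$-regular graph is \#P-hard. This count is multiplicative over components, so take the graph to be connected, and let $\Gamma$ be its planar dual. An orientation prescribes a change of $+1$ for crossing an edge from left to right. These changes sum to zero around every face of $\Gamma$ exactly when the orientation is Eulerian. So there are $\hgt(\Gamma)$ Eulerian orientations. Merging parallel edges does not change $\hgt(\Gamma)$, so we may take $\Gamma$ to be simple.

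\section{Generating functions}\label{sec:gf}

\subsection{The discrete mean}

Let $\mcC(s,n)$ be the set of vectors of $n$ non-negative integers with sum $s$. Define
\[
 \mcN(d;s)=\sum_{\mu,\nu\in\mcC(s,n)}\EMD_d(\mu,\nu),\qquad
 \rho_n=\frac{(2n-1)!}{(n-1)!^2},\qquad \mcS(d)=\rho_n\,\mcM(d).
\]
On the line, \cite{BW} evaluates $\mcN$ using matrices supported on chains. For a general cost the chains are replaced by the faces of a regular triangulation (see \cite{ST}). We include the short argument. For $F\subseteq[n]\times[n]$, let $d(F)$ be the sum of $d$ over $F$.

\begin{prop}\label{prop:poly}
For any cost matrix $d$ there is a family $\Sigma$ of non-empty subsets of $[n]\times[n]$, each of size at most $2n-1$, such that
\[
 \sum_{s\ge0}\mcN(d;s)\,t^s=\sum_{F\in\Sigma}\frac{d(F)\,t^{|F|}}{(1-t)^{|F|+1}}.
\]
Moreover,
\begin{equation}\label{eq:diff}
 \mcS(d)=\sum_{F\in\Sigma,\ |F|=2n-1}d(F)=\sum_{s=0}^{2n-1}(-1)^{s+1}\binom{2n-1}{s}\mcN(d;s).
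\end{equation}
In particular, $\mcS(d)$ is an integer when $d$ is integral.
\end{prop}

\begin{proof}
Call $J\in\mcJ_{\mu\nu}$ \emph{standard} if it is lexicographically least among the cheapest elements of $\mcJ_{\mu\nu}$. It fails to be standard exactly when some matrix $U$ has zero row and column sums, is non-negative off the support of $J$, and has $(\langle d,U\rangle,U_{11},U_{12},\dots)$ lexicographically negative. So being standard depends only on the support. Let $\Sigma$ consist of the supports of the non-zero standard matrices.

A standard matrix is a vertex of $\mcJ_{\mu\nu}$. It therefore has at most $2n-1$ non-zero entries, and it is integral when $\mu$ and $\nu$ are. If $|F|=j$ and $s\ge1$, there are $\binom{s-1}{j-1}$ non-negative integer matrices with support $F$ and sum $s$, and each entry in $F$ averages $s/j$. Hence
\[
 \mcN(d;s)=\sum_{F\in\Sigma}d(F)\binom{s}{|F|}.
\]
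This gives the generating function and the second equality in \eqref{eq:diff}. The first holds because the Riemann sums $\mcN(d;s)\big/\big(s\binom{s+n-1}{n-1}^2\big)$ converge to $\mcM(d)$.
\end{proof}

Thus the generating function has denominator $(1-t)^{2n}$ for every metric, and $\mcS(d)$ is the value of its numerator at $t=1$. We also need an integral for this value. Let $\bbR^n_0$ be the space of vectors with sum zero, with measure $d\xi=d\xi_1\cdots d\xi_{n-1}$, and put $|\xi|_1=\sum_i|\xi_i|$.

\begin{prop}\label{prop:int}
For the shortest-path metric of a connected graph on $[n]$,
\[
 \mcS(d)=2^n\int_{\bbR^n_0}\|\xi\|\,e^{-|\xi|_1}\,d\xi .
\]
\end{prop}

\begin{proof}
Give the hyperplane $\{(x,y)\in\bbR^{2n}:\sum x_i=\sum y_i\}$ the Lebesgue measure for which its integer points have covolume one. Integrate $\|x-y\|e^{-\sum_i(x_i+y_i)}$ over its non-negative part. Slicing by $u=\sum x_i$ gives
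\[
 \int_0^\infty u\,\mcM(d)\Big(\frac{u^{n-1}}{(n-1)!}\Big)^2e^{-2u}\,du=4^{-n}\mcS(d).
\]
Alternatively, use the coordinates $y$ and $\xi=x-y$. The integral of $e^{-2y_i-\xi_i}$ over $y_i\ge\max(0,-\xi_i)$ is $\frac12e^{-|\xi_i|}$, and the formula follows.
\end{proof}

\subsection{A second difference}

Let $G$ be a graph on $n\ge3$ vertices with positive integer lengths $\ell$ and a Hamiltonian cycle $Z=v_1v_2\cdots v_n$. Index the edge $v_iv_{i+1}$ by $i$, modulo $n$. Let $\ell'$ be a vector which equals $\pm1$ on $c$ edges of $Z$, where $c\in\{1,2\}$, and is zero on all other edges. Writing $\mcS$ as a function of the edge lengths, define
\[
 \Delta=2\,\mcS(2\ell)-\mcS(2\ell+\ell')-\mcS(2\ell-\ell').
\]

A \emph{signed cycle} $\sigma$ is a cycle of $G$ with a sign $\sigma_e=\pm1$ on each edge. Put $\ell(\sigma)=\sum\sigma_e\ell_e$, and likewise for $\ell'$. We call $\sigma$ \emph{critical} if
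\[
 \ell(\sigma)=0\quad\text{and}\quad\ell'(\sigma)\ne0.
\]
A critical signing of $Z$ defines a function $\phi_\sigma$, up to a constant, by $\phi_\sigma(v_{i+1})-\phi_\sigma(v_i)=\sigma_i\ell_i$. We call it \emph{feasible} if $\phi_\sigma$ is a potential on $G$. Feasible signings come in pairs $\pm\sigma$.

\begin{thm}\label{thm:wall}
Suppose that
\begin{enumerate}
\item[(i)] every critical signed cycle is a signing of $Z$;
\item[(ii)] if $\sigma$ is feasible, then no edge outside $Z$ is tight for $\phi_\sigma$;
\item[(iii)] every feasible $\sigma$ has exactly $r$ indices $i$ with $\sigma_i=\sigma_{i+1}$, and has no three cyclically consecutive equal signs.
\end{enumerate}
Then $\Delta=c\,2^r\kappa$, where $\kappa$ is the number of feasible signings.
\end{thm}

The proof is given in the next section, after the two constructions which use it.

\section{Further calculations and proofs of the theorems}\label{sec:proofs}

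We first build the metrics for which $\Delta$ is hard to compute. We then prove Theorems \ref{thm:alg} and \ref{thm:wall}, and deduce Theorems \ref{thm:dich} and \ref{thm:main}.

\subsection{Metrics that count subset sums}\label{subsec:subset}

Given $a_1,\dots,a_m$ and $b\le\sum a_i$, let $N$ be the number of solutions of the subset sum problem. Put
\[
 Q=1+\sum_i a_i,\qquad P=2(m+2)Q,\qquad h=(m+1)Q+b,
\]
so that $2h<P$. The \emph{base path} has successive edge lengths
\[
 P,\,Q,\quad P,\,a_1,\,Q,\quad P,\,a_2,\,Q,\quad\dots,\quad P,\,a_m,\,Q,\quad P.
\]
Let $\Lambda$ be its total length. Call a signing of this path \emph{good} if its signed length is $\Lambda-2h$, that is, if its negative edges have total length $h$.

In a good signing no edge $P$ is negative, since $h<P$. All $m+1$ edges $Q$ are negative, since $mQ+\sum a_i<h$. So there are exactly $N$ good signings, and they have the form
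\begin{equation}\label{eq:pattern}
 +,\,-,\quad +,\,\epsilon_1,\,-,\quad\dots,\quad +,\,\epsilon_m,\,-,\quad +.
\end{equation}
This pattern has $m$ pairs of equal consecutive signs, and no three equal consecutive signs. Its non-empty initial segments have positive signed length, because $h<P$.

We complete the path in two ways. The \emph{rectangle} is the cycle obtained by closing it with three edges of lengths $h,\Lambda,h$. Here $\ell'=1$ on the two new edges of length $h$. The \emph{fan} is obtained by appending an edge of length $\Lambda-2h$, on which $\ell'=1$, and then joining a new vertex to all the others by spokes of a common integer length $H\ge\Lambda$.

\begin{prop}\label{prop:subset}
For the rectangle $\Delta=2^{m+4}N$, and for the fan $\Delta=2^{m+1}N$.
\end{prop}

\begin{proof}
In a critical signing of the rectangle the two edges $h$ have the same sign, say $+$. The edge $\Lambda$ must then be negative, and the signing of the base path must be good. There are no edges outside $Z$, so every critical signing is feasible. The cyclic pattern is \eqref{eq:pattern} followed by $+,-,+$. Theorem \ref{thm:wall} applies with $c=2$, $r=m+2$ and $\kappa=2N$.

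A critical cycle of the fan consists of two spokes, the appended edge, and a final segment of the base path. The spokes have opposite signs, since the other edges have total length less than $2H$. Say the appended edge is negative. The final segment then has signed length $\Lambda-2h>\Lambda-P$. So it is the whole base path, with a good signing, and the cycle is Hamiltonian.

Normalize $\phi_\sigma$ to vanish at the two ends of the extended path. At the interior vertices its values lie in $(0,\Lambda]$, and at the apex its value is $\pm H$. The value $-H$ is infeasible. The value $H$ is feasible and leaves every interior spoke slack. The cyclic pattern is then \eqref{eq:pattern} followed by $-,+,-$. Theorem \ref{thm:wall} applies with $c=1$, $r=m$ and $\kappa=2N$.
\end{proof}

\subsection{Metrics that count height functions}\label{subsec:height}

Let $\Gamma$ be a connected simple planar bipartite graph. We use a \emph{visibility drawing} of $\Gamma$. The vertices are disjoint vertical segments, possibly single points, called \emph{bars}. The edges are horizontal segments with disjoint interiors, each joining the bars of its ends and meeting no other bar. Every planar graph has such a drawing with integer coordinates of linear size, and one can be found in polynomial time \cite{RT,TT}.

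Attach a new leaf to a rightmost bar by a unit edge $e^*$ pointing right. This doubles $\hgt(\Gamma)$. From now on $\Gamma$ denotes the enlarged graph, and $k$ is its number of vertices. It has at most $2k$ edges, which we number from $1$.

Scale the drawing by $400k$. If the $j$-th edge $e$ has left endpoint $(x,y)$, put
\[
 x_e=x+100k+20j,\qquad y_e=y.
\]
The numbers $x_e$ are multiples of $4$, and any two differ by at least $20$. Each interval $[x_e,x_e+16]$ is at distance at least $100k$ from the abscissa of every bar.

Choose a spanning tree $T$ of $\Gamma$; it contains $e^*$. From each edge $e\notin T$ erase the part with $x_e<x<x_e+16$. What remains of the drawing is a tree made of horizontal and vertical segments, in which disjoint segments are at distance at least $16$. Its Minkowski sum with $[-2,2]^2$ is therefore a closed disc $\Omega$. The sides of $\Omega$ lie on lines $x\equiv2$ or $y\equiv2\pmod4$. For $e\in T$ define four points of $\partial\Omega$, which we call \emph{ends}:
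\begin{align*}
 p_e&=(x_e,\;y_e+2), & q_e&=(x_e+8,\;y_e+2),\\
 p'_e&=(x_e+2,\;y_e-2), & q'_e&=(x_e+10,\;y_e-2).
\end{align*}
Let $X_0$ be the set of integer points of $\partial\Omega$, omitting those interior to the segments $p_eq_e$ and $p'_eq'_e$. Then $n=|X_0|=O(k^3)$.

A point of $X_0$ is \emph{even} if both its coordinates are even. Otherwise it has exactly one odd coordinate, and we call it \emph{odd}. Along an edge of $T$ the set looks as follows, with $\circ$ marking the odd points.
\[
\begin{array}{ccccccccccccccc}
\bullet&\circ&p_e& & & & & & & &q_e&\circ&\bullet&\circ&\bullet\\[5mm]
\bullet&\circ&\bullet&\circ&p'_e&\phantom{\circ}&\phantom{\circ}&\phantom{\circ}&\phantom{\circ}&\phantom{\circ}& & &q'_e&\circ&\bullet
\end{array}
\]

Let $Z$ be the cycle which visits $X_0$ in order along $\partial\Omega$. It has \emph{long} edges $p_eq_e$ and $p'_eq'_e$ of length $8$, and its other edges are \emph{short}, of length $1$. Every short edge has exactly one odd endpoint, and every odd point is the midpoint of its two neighbors on $Z$. A maximal path of short edges is an \emph{arc}.

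Removing the parallelograms $p_eq_eq'_ep'_e$ from $\Omega$ leaves one disc for each vertex of $\Gamma$. The points of $X_0$ on that disc form the \emph{island} of the vertex. The boundary of the disc consists of arcs alternating with cuts of the form $p_ep'_e$ or $q_eq'_e$.

We use two graphs on $X_0$. In $G_{\max}$, two points are adjacent if the closed axis-parallel rectangle which they span contains no other point of $X_0$. With taxicab edge lengths, its shortest-path metric is the taxicab metric, by induction on the number of points in the rectangle. The subgraph $G_{\min}$ consists of $Z$ together with
\begin{itemize}
\item for $e\in T$, two \emph{rungs}, from $p_e$ to $(x_e,y_e-2)$ and from $q'_e$ to $(x_e+10,y_e+2)$;
\item for $e\notin T$, a \emph{link} from $(x_e+2,y_e)$ to $(x_e+14,y_e)$.
\end{itemize}
These segments do not cross, so $G_{\min}$ is planar.

\begin{prop}\label{prop:geom}
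Let $uv$ be an edge of $G_{\max}$ outside $Z$, and let $\delta$ be its taxicab length.
\begin{enumerate}
\item Either $u$ and $v$ are even and $\delta\ge2$, or they share an odd coordinate and $\delta\ge4$.
\item Suppose that $u$ and $v$ lie in different islands and $\delta\le50k$. Then the islands are adjacent in $\Gamma$. Moreover $\delta\ge10$, and $\delta\ge12$ if $u$ and $v$ are odd.
\item If $u$ is $p_e$ or $q'_e$, then $v$ is not an end.
\end{enumerate}
\end{prop}

\begin{proof}
(1) Suppose $u$ has odd abscissa. Its neighbors on $Z$ are $u\pm(1,0)$, so $v$ must have the same abscissa as $u$. Both points then lie on horizontal sides of $\Omega$, and $\delta$ is a multiple of $4$. An odd ordinate is treated in the same way. The even case is clear.

(2) Split each edge $e$ of the drawing into two halves at abscissa $x_e+5$. Assign to each vertex its bar and the adjoining half-edges, and call these its \emph{pieces}. An island lies within taxicab distance $4$ of the pieces of its vertex.

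Pieces of different vertices are at distance at least $100k$, unless they are the halves of one edge. Indeed, disjoint segments of the drawing are at distance at least $400k$. If two distinct segments meet, they meet on a bar. Any piece of them not assigned to that bar is the far half of an edge, and is at distance at least $100k$ from the other segment.

It follows that $u$ and $v$ lie along a single edge $e$, away from the bars and on opposite sides of $x_e+5$. If $e\notin T$, their abscissae differ by at least $12$. If $e\in T$, they lie on the lines $y=y_e\pm2$, so they are even by (1). On the same line we have $\delta\ge10$, because $uv$ is not a long edge. On different lines we have $\delta\ge6+4$.

(3) Let $u=p_e$, and let $v\ne q_e$ be another end, with abscissa $x$. If $x<x_e$, the rectangle spanned by $u$ and $v$ contains $p_e-(1,0)$. If $x\ge x_e+8$, it contains $q_e$. Otherwise $v=p'_e$, and it contains $(x_e,y_e-2)$. The case $u=q'_e$ is symmetric.
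\end{proof}

We now move the odd points slightly. By the choice of $e^*$, the odd point $v^*=(x_{e^*}+1,y_{e^*}-2)$ is the only point of $X_0$ with its abscissa. By part (1) it has degree two in $G_{\max}$. Let $\theta$ be the number of other odd points, and put $K=8\theta$. For $|\tau|\le\frac12$, obtain $X(\tau)$ from $X_0$ as follows:
\begin{itemize}
\item multiply all coordinates by $K$;
\item for each odd point other than $v^*$, add $1$ to the coordinate that was odd;
\item add $\tau-\theta$ to the abscissa of $v^*$.
\end{itemize}
This applies a strictly increasing function to each coordinate, so every rectangle contains the same points as before. Thus $G_{\max}$, with the new lengths $\ell+\tau\ell'$, still induces the taxicab metric of $X(\tau)$.

Of the two short edges at an odd point, call the one to its left or below it \emph{lower}, and the other \emph{upper}. By part (1), the new lengths are
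\[
\begin{array}{c|cc}
 &\text{lower}&\text{upper}\\ \hline
\text{at }v^*&K-\theta+\tau&K+\theta-\tau\\
\text{at any other odd point}&K+1&K-1
\end{array}
\]
and every edge which is not short has $K$ times its original length.

\begin{prop}\label{prop:height}
For each of the graphs $G_{\min}$ and $G_{\max}$ we have $\Delta=2^{r+2}\hgt(\Gamma)$, where $r$ can be computed in polynomial time.
\end{prop}

\begin{proof}
We check the hypotheses of Theorem \ref{thm:wall}, with $c=2$.

Let $\sigma$ be critical. It passes through $v^*$, and its two edges there have opposite signs. Replacing $\sigma$ by $-\sigma$ if necessary, assume that the lower one is positive. Modulo $K$, these two edges contribute $-2\theta$ to $\ell(\sigma)$. Each of the other $2\theta$ short edges contributes $0$ or $\pm1$, and all remaining edges contribute $0$. The total lies in $[-4\theta,0]$ and is divisible by $K$, so it is zero. Therefore
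\begin{equation}\label{eq:forced}
 \text{$\sigma$ contains every lower edge with sign $+$ and every upper edge with sign $-$.}
\end{equation}
A point which is not an end lies on two short edges. So the remaining edges of the cycle match the ends in pairs. By Proposition \ref{prop:geom}(3) they are the long edges. This proves (i).

Next we describe $\phi_\sigma$. Let $\psi$ be the function defined along $Z$ by the same signs and the original lengths $1$ and $8$. It is well defined, since by \eqref{eq:forced} its total change around $Z$ is $\ell(\sigma)/K=0$. Normalize $\psi$ to vanish at some even point. By \eqref{eq:forced}, each arc has an integer \emph{level} $\eta$ such that $\psi=8\eta$ at its even points and $\psi=8\eta\pm1$ at its odd points. The level changes by $\pm1$ across a long edge. The perturbations in the table have total absolute value $4\theta=K/2$ at $\tau=0$. Hence, for all $u$ and $v$,
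\begin{equation}\label{eq:drift}
 \Big|\frac{\phi_\sigma(u)-\phi_\sigma(v)}{K}-\big(\psi(u)-\psi(v)\big)\Big|\le\frac12 .
\end{equation}

Suppose $\sigma$ is feasible. A rung has original length $4$ and joins even points of the two arcs adjoining a cut. By \eqref{eq:drift} these arcs have the same level. So the level is constant on each island, and defines a function $\eta$ on the vertices of $\Gamma$. It changes by $\pm1$ along the edges of $T$. Since $\Gamma$ is bipartite, it changes by an odd amount along every other edge. The link of such an edge joins even points and has original length $12$, so by \eqref{eq:drift} the change is $\pm1$. Thus $\eta$ is a height function.

Conversely, let $\eta$ be a height function. Sign the short edges by \eqref{eq:forced}, and sign each long edge by the change of $\eta$ along it. The result is critical, and its levels are $\eta$ up to a constant. Let $uv$ be an edge of $G_{\max}$ outside $Z$, with original length $\delta$. Equation \eqref{eq:drift} and Proposition \ref{prop:geom} give the following bounds.
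\[
\begin{array}{l|c|c}
 &|\phi_\sigma(u)-\phi_\sigma(v)|/K\text{ is at most}&\delta\text{ is at least}\\ \hline
\text{same island, even}&1/2&2\\
\text{same island, odd}&5/2&4\\
\text{adjacent islands, even}&17/2&10\\
\text{adjacent islands, odd}&21/2&12\\
\text{otherwise}&8k+5/2&50k
\end{array}
\]
So $\sigma$ is feasible in either graph, and no edge outside $Z$ is tight. The two constructions are mutually inverse. This proves (ii), and counting both $\sigma$ and $-\sigma$ gives $\kappa=2\hgt(\Gamma)$.

Finally, every short edge is adjacent on $Z$ to a short edge of the opposite sign. Every long edge lies between an upper edge and a lower edge, so it agrees with exactly one of its neighbors, whichever sign it has. Hence no three consecutive signs are equal. Also, the number $r$ of equal consecutive pairs is determined by \eqref{eq:forced} and can be read off from $Z$. This proves (iii).
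\end{proof}

\subsection{Proof of Theorem \ref{thm:alg}}

\begin{proof}
By \eqref{eq:diff} it suffices to compute $\mcN(d;s)$ for $s<2n$. Put $m_v=|\iota^{-1}(v)|$. Pushing $\mu$ and $\nu$ forward along $\iota$ gives
\[
 \mcN(d;s)=\sum_{\alpha,\beta}\|\alpha-\beta\|\prod_{v\in V}\omega_v,\qquad
 \omega_v=|\mcC(\alpha_v,m_v)|\cdot|\mcC(\beta_v,m_v)|.
\]
Here $\alpha$ and $\beta$ range over the non-negative integer vectors on $V$ with sum $s$, and $|\mcC(a,0)|$ is $1$ for $a=0$ and $0$ otherwise. Write $\xi=\alpha-\beta$ and fix $o\in V$. By Proposition \ref{prop:canon}, $\mcN(d;s)$ is the sum of $\langle\xi,\phi\rangle\prod_v\omega_v$ over the triples $(\alpha,\beta,\phi)$ in which $\phi\in D^V$ is a potential, $\phi(o)=0$, and $\hat\xi(S)\ge0$ for every closed $S$.

In polynomial time we can find a rooted tree decomposition of width at most $w$ of the following kind \cite{B,K}. The root and the leaves have empty bags. Every node other than a leaf either introduces one vertex, forgets one vertex, or joins two children having the same bag as itself.

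Consider a node with bag $B$, and let $W$ be the set of vertices outside $B$ which occur below it. A \emph{labeling} assigns a triple $(\alpha_v,\beta_v,\phi(v))\in\{0,\dots,s\}^2\times D$ to each $v\in B\cup W$. We require that $\phi$ be a potential on the induced subgraph, that $\phi(o)=0$ if $o$ is present, and that $\alpha(W),\beta(W)\le s$. The \emph{type} of a labeling consists of its restriction to $B$, the totals $\alpha(W)$ and $\beta(W)$, and the table
\[
 t(R)=\min\{\hat\xi(S\cap W): S\text{ is closed in the subgraph induced on }B\cup W,\ S\cap B=R\}
\]
for $R\subseteq B$. The table has at most $2^{w+1}$ entries. Each is $\infty$ or an integer of absolute value at most $|V|(s+2)$. So for fixed $w$ there are polynomially many types.

For each type we store the sums, over all labelings of that type, of
\[
 \prod_{v\in W}\omega_v\qquad\text{and}\qquad
 \Big(\sum_{v\in W}\xi_v\phi(v)\Big)\prod_{v\in W}\omega_v .
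\]
Call these sums $A_0$ and $A_1$. At a leaf, $t(\emptyset)=0$ and $(A_0,A_1)=(1,0)$. At other nodes we use the following rules, in which primes refer to the children.
\begin{itemize}
\item \emph{Introduce $v$.} This vertex has no neighbor in $W$, so each possible label can be checked within $B$. We have $t(R)=t'(R\setminus\{v\})$ if $R$ is closed in the subgraph induced on $B$, and $t(R)=\infty$ otherwise. The sums are unchanged.
\item \emph{Forget $v$.} Add $\alpha_v$ and $\beta_v$ to the totals. We have $t(R)=\min\{t'(R),\,t'(R\cup\{v\})+\hat\xi_v\}$. The sums become $\omega_vA_0'$ and $\omega_v(A_1'+\xi_v\phi(v)A_0')$.
\item \emph{Join.} The sets $W'$ and $W''$ are disjoint, with no edge between them. Combine types that agree on $B$ by adding their totals and their tables. The sums become $A_0'A_0''$ and $A_1'A_0''+A_0'A_1''$.
\end{itemize}
In each case we discard totals above $s$ and add the contributions which have the same type. All of these numbers have polynomially many digits. At the root, $\mcN(d;s)$ is the value of $A_1$ for the type with both totals equal to $s$ and $t(\emptyset)=0$.
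\end{proof}

\subsection{Proof of Theorem \ref{thm:wall}}

\begin{proof}
Fix $\xi\in\bbR^n_0$. For $|\tau|\le\frac12$, let $g(\tau)$ be the value of $\|\xi\|$ for the lengths $\ell+\tau\ell'$. This is a minimum of affine functions, one for each spanning tree, so it is concave and piecewise linear. At an interior point $\tau$, its drop in slope equals the range of $\sum_e\ell'_e|f_e|$ over the flows $f$ which are optimal there.

Suppose that the slope drops at $\tau$, and let $\phi$ be any optimal potential there. Orient the tight edges uphill. All optimal flows are then non-negative and supported on tight edges. So some two of them differ by a circulation $z$ on the tight edges with $\sum_e\ell'_ez_e\ne0$. Decompose $z$ into cycles. One of them, signed according to whether $\phi$ rises or falls along each edge, satisfies
\[
 \ell(\sigma)+\tau\ell'(\sigma)=0,\qquad\ell'(\sigma)\neq0.
\]
Here $\ell(\sigma)$ is an integer and $|\tau\ell'(\sigma)|<1$. Hence $\tau=0$ and $\sigma$ is critical. By (i), $\sigma$ is a feasible signing of $Z$, and $\phi=\phi_\sigma$ up to a constant. The optimal potentials form a convex set and there are finitely many signings, so the same $\sigma$ arises for every optimal $\phi$.

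Let $j(\xi)$ be the drop in slope at $0$. Since $g$ has no other bend,
\[
 2g(0)-g(\tfrac12)-g(-\tfrac12)=\tfrac12j(\xi).
\]
After doubling the lengths, Proposition \ref{prop:int} gives
\begin{equation}\label{eq:jump}
 \Delta=2^n\int_{\bbR^n_0}j(\xi)\,e^{-|\xi|_1}\,d\xi.
\end{equation}

Now orient $Z$ from $v_i$ to $v_{i+1}$. The flows on $Z$ with divergence $\xi$ form a line, parametrized by $f_n$. For a feasible $\sigma$, those with $\sigma_if_i\ge0$ for all $i$ form a bounded interval $I_\sigma(\xi)$, possibly empty. If it is non-empty, its flows run uphill for $\phi_\sigma$, so $\phi_\sigma$ is optimal. By (ii), the interval is then the set of all optimal flows. Along it $\sum_e\ell'_e|f_e|$ changes at the rate $\ell'(\sigma)=\pm c$, so $j(\xi)=c\,|I_\sigma(\xi)|$.

If $j(\xi)=0$, all the intervals therefore have length zero. If $j(\xi)>0$, exactly one $\phi_\sigma$ is optimal, so exactly one interval is non-empty. In both cases
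\[
 j(\xi)=c\sum_{\sigma\text{ feasible}}|I_\sigma(\xi)|.
\]

The change of variables from $f$ to $(\xi,f_n)$, where $\xi_{v_i}=f_{i-1}-f_i$, is unimodular. Hence
\[
 \int_{\bbR^n_0}|I_\sigma(\xi)|\,e^{-|\xi|_1}\,d\xi
 =\int_{\{\sigma_if_i\ge0\text{ for all }i\}}\exp\Big(-\sum_{i=1}^n|f_{i-1}-f_i|\Big)\,df .
\]
Where the sign changes we have $|f_{i-1}-f_i|=|f_{i-1}|+|f_i|$. So the integral factors over the maximal runs of equal signs. By (iii) there are $n-r$ runs, each of length one or two. They contribute
\[
 \int_0^\infty e^{-2x}\,dx=\frac12\qquad\text{and}\qquad
 \int_0^\infty\!\!\int_0^\infty e^{-x-|x-y|-y}\,dx\,dy=\frac12,
\]
respectively. Each feasible signing thus contributes $c\,2^n2^{-(n-r)}=c\,2^r$ to \eqref{eq:jump}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dich}}

\begin{proof}
Three values of $\mcM$ determine $\Delta$. The rectangle of Section \ref{subsec:subset} is a cycle whose lengths have polynomially many digits. The graph $G_{\min}$ is planar, and its lengths are $O(n)$. So the hardness statements follow from Propositions \ref{prop:subset} and \ref{prop:height}, together with Section \ref{subsec:counting}.

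Suppose $\mcG$ omits a planar graph. By a theorem of Robertson and Seymour \cite{RS}, graphs which exclude a fixed planar minor have bounded treewidth. For unary lengths we may therefore apply Theorem \ref{thm:alg}, with $D$ the set of integers of absolute value at most $\sum_e\ell_e$.

Suppose $\mcG$ omits the cycle with $q$ edges. Then every cycle of a graph $G\in\mcG$ has fewer than $q$ edges. For a block $B$ of $G$, let $\iota_B$ send each vertex to the nearest vertex of $B$. A flow has divergence $\xi$ exactly when its restriction to each block $B$ has as divergence the push-forward of $\xi$ along $\iota_B$. Hence
\begin{equation}\label{eq:blocks}
 \mcM(d)=\sum_B\mcM(d_B),\qquad d_B(i,j)=d(\iota_B(i),\iota_B(j)).
\end{equation}
Dirac \cite{D} showed that a $2$-connected graph containing a path with $l$ edges contains a cycle with at least $\sqrt l$ edges. So every path in $B$ has fewer than $q^2$ edges. The paths from the root in a depth-first search tree then give a tree decomposition of $B$ of width less than $q^2$. Moreover, $B$ has at most $(2|E|+1)^{q^2}$ signed path lengths, and we can list them in polynomial time even when the lengths are in binary. Theorem \ref{thm:alg} now computes each term of \eqref{eq:blocks}.
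\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(a) For $\tau\in\{0,\pm\frac12\}$ the set $2X(\tau)$ lies in $\bbZ^2$. Its taxicab metric is the metric of $G_{\max}$ with lengths $2\ell+2\tau\ell'$. By Proposition \ref{prop:height}, the three values of $\mcM$ determine $\hgt(\Gamma)$. The original length of $Z$ is at most $8n$, so $X_0$ fits in a square of side $4n$. Also $\theta\le n/2$, so $K\le4n$. The extreme coordinates of $X_0$ are even, so they are only scaled. Thus a translate of $2X(\tau)$ lies in $\{0,\dots,32n^2\}^2$.

(b) Draw the rectangle of Section \ref{subsec:subset} as an actual rectangle, with its base path on the horizontal axis. This is possible for each of the lengths $2\ell$ and $2\ell\pm\ell'$, and only the two upper corners lie off the axis. Any two vertices are joined along the cycle by a path which is monotone in both coordinates. So the shortest-path metric is the taxicab metric, and Proposition \ref{prop:subset} gives the first statement.

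For the second, take the fan, which has $n=3m+6$ vertices. Put $U=8\rho_n$ and choose $H=4U\Lambda^2$. Both have polynomially many digits. Let $d$ be the metric for one of the lengths $2\ell$, $2\ell\pm\ell'$. The extended path has length at most $4\Lambda$, so the spokes give no shortcuts. Place this path on the horizontal axis, starting at the origin, and place the apex at $(0,2H)$. The Euclidean distances differ from $d$ by at most
\[
 \sqrt{4H^2+16\Lambda^2}-2H\le\frac{4\Lambda^2}{H}=\frac1U .
\]
Scale the points by $U$. The Euclidean value of $\mcM$ is then within $1$ of $U\mcM(d)$. An estimate of it with error at most $1$ gives the integer $\mcS(d)$ with error at most $2\rho_n/U=\frac14$. We recover $\mcS(d)$ by rounding, and apply Proposition \ref{prop:subset}.

(c) If only one point lies off the axis, join it to the axis by a vertical segment. This embeds $X$ isometrically in a tree. Formula \eqref{eq:blocks} still applies, and each block is a single edge. If $X$ lies on $w$ horizontal lines, add the vertical line through each point. The resulting grid graph has at most $wn$ vertices and treewidth at most $w$, and it contains $X$ isometrically. In both cases Theorem \ref{thm:alg} completes the proof.
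\end{proof}

\section{Relation to stochastic optimization}\label{sec:relation}

The number $\mcM(d)$ is the expected value of a linear program with a random right-hand side. Computing such values is \#P-hard in general; see Dyer and Stougie \cite{DS} and Hanasusanto, Kuhn and Wiesemann \cite{HKW}. The idea of recovering a count from derivatives of an expected optimum comes from that literature. There the reduction is free to design the linear program or the distribution. Ta\c{s}kesen, Shafieezadeh-Abadeh, Kuhn and Natarajan \cite{TSKN} prove hardness for a single transport problem, in unbounded dimension, in which one marginal has exponentially many atoms. In our problem each individual distance is easy to compute. For hardness of expected spanning trees and closest pairs of random point sets, see \cite{KCS,HL}.

Averages of linear programs are described geometrically by fiber polytopes \cite{BS}. In that language $\mcS(d)$ is the minimum of the linear form $d$ on the secondary polytope of $\mcP_n\times\mcP_n$, and the bends measured by Theorem \ref{thm:wall} come from modifications of a triangulation along circuits (see \cite[Chapter 7]{GKZ}). That description is classical. What we have added is a way to isolate a hard family of circuits, all of the same weight, using only a planar metric.

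By \eqref{eq:diff}, our hardness results for integral metrics also hold for the discrete sums $\mcN(d;s)$, with $s<2n$ as part of the input. They do not obstruct estimation by sampling. To see this, let $\delta=d(i,j)$ be the diameter and put $\phi=d(i,\cdot)$, with average value $\bar\phi$. The variable $Y=\langle\mu-\nu,\phi\rangle$ satisfies $|Y|\le\EMD_d\le\delta$, and
\[
 \mathbb E\,Y^2=\frac{2}{n(n+1)}\sum_v\big(\phi(v)-\bar\phi\big)^2\ge\frac{\delta^2}{n(n+1)}.
\]
Hence $\delta\le n(n+1)\mcM(d)$, and the variance of $\EMD_d$ is at most $n(n+1)\mcM(d)^2$. By Chebyshev's inequality, $O(n^2/\varepsilon^2)$ samples give relative error at most $\varepsilon$ with probability at least $3/4$.

Our reductions need unequal spacings, and the Euclidean one needs exponentially large coordinates. They do not settle the complexity for planar graphs with unit lengths, for Euclidean point sets with small coordinates, or for the full square grid.

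\end{document}
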